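# Entropy Estimation for Random Fields from Matches of Variable Shape, and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** – Match-length estimators for the entropy rate of a random field look for the largest cube that recurs in a window. We ask what happens when the match may choose its shape from a family of connected sets. Assume that the family has members of roughly every size with negligible boundary. We prove that the largest match gives the entropy almost surely, for every finite-alphabet stationary ergodic field of positive entropy, if and only if the pointwise ergodic theorem for bounded functions holds along the family. For a collection of convex sets closed under translation and dilation, with the width required to grow with the volume, this happens exactly when the collection is a density basis. In the plane, rectangles with slopes $2^{-j}$ may therefore be used, but rectangles with slopes $1/j$ may not. From Kakeya sets we build a planar field on $q$ letters that satisfies a Doeblin condition and has entropy rate as close as desired to $\log q$. For this field the largest convex match, among sets of inradius at least the fifth root of their area, reports one bit per site in the limit.

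**Index Terms** – Entropy rate, pattern matching, random fields, density bases, Kakeya sets.

## I. Introduction

The entropy rate $H$ of a stationary ergodic process can be read from the repetitions in one realization. Wyner and Ziv [20] and Ornstein and Weiss [14] showed that the longest match in a window of $n$ symbols has length about $(\log n)/H$. For fields on $\mathbf Z^d$, the largest cube that recurs in a window of side $n$ has volume about $(\log n^d)/H$ [15]. Kontoyiannis, Algoet, Suhov and Wyner [11] averaged these quantities over position and proved that the averages are consistent under a Doeblin condition; see also [16], [4]. Hochman [8] treated more general windows and amenable groups. In this work the sites to be matched come from a sequence of sets fixed in advance.

In two or more dimensions the cube is only a convention. A match that cannot be enlarged to the next cube may still extend in some direction, and image coders do search over rectangles [18]. From which families of shapes may the match choose without changing the limit? We answer this question below. The answer depends on more than the number of shapes, because even a small family may be able to seek out a sparse region of low entropy.

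Let $\{X_v: v\in\mathbf Z^d\}$ be a stationary ergodic field with values in a finite alphabet $\mathcal A$. We write $T_v$ for the shifts and $\prec$ for the lexicographic order, and we take logarithms to base 2. A finite set $G\subset\mathbf Z^d$ *recurs within $n$* if there is a lag $w$ with $0<\|w\|_\infty\le n$ such that $X_{v+w}=X_v$ for all $v\in G$.

A *shape* is a finite subset of $\mathbf Z^d$ that contains the origin and is connected by nearest-neighbor steps. There are at most $2^{\kappa k}$ shapes with $k$ sites, where $\kappa$ depends only on $d$. For a family $\mathcal F$ of shapes, let $\mathcal F_k$ consist of its members with $k$ sites. Our object of study is the volume of the largest match,

$$V_n=\sup\{|F|: F\in\mathcal F \text{ recurs within } n\},\qquad \sup\emptyset=0.$$

Let $\partial F$ be the set of sites of $F$ with a neighbor outside $F$. The family is *Følner* if $|\partial F|/|F|\to0$ as $|F|\to\infty$ in $\mathcal F$. It is *rich* if it contains shapes $\Gamma_k$ with $|\Gamma_k|\sim k$ and $|\partial\Gamma_k|=o(k)$. Any family containing the cubes $C(s)=[0,s)^d$ is rich. We write $\operatorname{Av}_F f=|F|^{-1}\sum_{v\in F}f\circ T_v$.

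**Theorem 1.** *For a rich family $\mathcal F$ of shapes, the following are equivalent.*

*(a) For every finite-alphabet stationary ergodic field with entropy rate $H>0$,*

$$\frac{V_n}{\log n^d}\to\frac1H\quad\text{a.s.}\tag{1}$$

*(b) For every ergodic measure preserving action of $\mathbf Z^d$ and every bounded measurable $f$, almost surely $\operatorname{Av}_F f\to Ef$ as $|F|\to\infty$ in $\mathcal F$.*

*If $\mathcal F$ is Følner, they are also equivalent to:*

*(c) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for all finite $S\subset\mathbf Z^d$,*

$$\big|\{u: |S\cap(u+F)|>\alpha|F|\text{ for some }F\in\mathcal F\}\big|\le C_\alpha|S|.$$

*When (a) holds, we also have*

$$\frac1{n^d}\sum_{u\in C(n)}\frac{V_n\circ T_u}{\log n^d}\to\frac1H\quad\text{a.s. and in }L^1,\tag{2}$$

*for those fields that satisfy the following condition.*

**Doeblin Condition (DC):** *There is a $\beta<1$ such that $P\{X_0=a\mid X_v,\,v\prec0\}\le\beta$ a.s., for all $a\in\mathcal A$.*

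*When (a) fails, it fails for a field satisfying (DC). If $\mathcal F$ is Følner, this field can be taken to be a stationary coding of an i.i.d. field.*

We call $\mathcal F$ *consistent* when (a) holds.

**Remarks:**

1. *Conventions.* Our window is centered at the origin, while that of [11] lies in one orthant. Our (DC) is the case $r=1$ of the condition used there, and it is not needed for (1). All results remain true if the shapes competing for $V_n$ are confined to $[-n,n]^d$, so that $V_n$ is a function of a finite sample. This is because every lower bound below uses shapes with $O(\log n)$ sites.

2. *Thin shapes.* Some restriction on width cannot be avoided. Take a planar field with independent rows, each of which is equally likely to consist of zeros or of fair coin flips. Then $H=1/2$, but with probability $1/2$ every horizontal segment through the origin recurs within 1.

3. *Earlier ideas.* The conditioning argument in Lemma 1 comes from Kontoyiannis [10], and the passage from (1) to (2) by Maker's theorem [12] comes from [11]. The equivalence of (b) and (c) is classical in substance [2], [17], and the link between multiparameter ergodic averages and geometric maximal operators is developed in [7]. The Kakeya set of Section V is Keich's version [9] of the Perron tree. To our knowledge, the equivalence with (a) and its consequences in Section II are new.

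4. *Independent fields do not reveal the problem.* For an i.i.d. field with $H>0$, every rich Følner family satisfies (1). The proof then needs the convergence in (b) only for $f=-\log P(X_0)$, and this follows from Hoeffding's inequality and the count in Lemma 2.

Section II applies the theorem to particular shapes. The proofs are in Sections III–V and the Appendix.

## II. Applications to Particular Shapes

### A. Prefixes

Call a nonempty finite set $F\subset\mathbf Z_+^d$ a *prefix* if $v\in F$ and $0\le u\le v$ (coordinatewise) imply $u\in F$. In the plane these are the Young diagrams. They give the literal analog of the longest matching prefix of a string.

**Proposition.** *Every rich Følner family of prefixes is consistent.*

*Proof:* We check (c). Let $m(u)$ be the supremum of the density of $S$ in the boxes $u+\prod_i[0,s_i)$. Applying the Hardy–Littlewood inequality in each coordinate gives $\sum_u m(u)^2\le C|S|$.

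Partition $\mathbf Z_+^d$ into cells that are products of the intervals $\{0\},[1,2),[2,4),\dots$. Each cell $R$ lies in a box $\prod_i[0,s_i)$ of size at most $2^d|R|$, so $|S\cap(u+R)|\le2^dm(u)|R|$. If $R$ meets a prefix $F$, then $\lfloor x/2\rfloor\in F$ for all $x\in R$. The cells meeting $F$ therefore have total size at most $2^d|F|$. Hence $|S\cap(u+F)|\le4^dm(u)|F|$, and Chebyshev's inequality gives (c). ∎

### B. Convex Shapes

Let $\mathcal B$ be a nonempty collection of bounded open convex subsets of $\mathbf R^d$, closed under translation and dilation. It is a *density basis* if Lebesgue's density theorem holds along it. By the criterion of Busemann and Feller [1], [5], this is equivalent to having, for each $\alpha\in(0,1)$, a constant $C_\alpha$ such that

$$\operatorname{vol}\Big(\bigcup\{K\in\mathcal B:\operatorname{vol}(K\cap E)>\alpha\operatorname{vol}K\}\Big)\le C_\alpha\operatorname{vol}E\tag{3}$$

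for all bounded measurable $E$. Hagelstein and Stokolos [6] proved that, for such convex collections, (3) for one $\alpha\in(0,1)$ implies (3) for all $\alpha\in(0,1)$.

Let $Q_v=v+[-\frac12,\frac12]^d$, and digitize $K$ as $[K]=\{v\in\mathbf Z^d:Q_v\cap K\neq\emptyset\}$, which is a connected set. Fix a function $r\ge1$ with

$$r(t)\to\infty,\qquad r(t)=o(t^{1/d})\qquad\text{as }t\to\infty.$$

Let $\mathcal F(\mathcal B,r)$ consist of the sets $[K]$ containing the origin, where $K\in\mathcal B$ contains an open ball of radius $r(\operatorname{vol}K)$.

**Theorem 2.** *The family $\mathcal F(\mathcal B,r)$ is consistent if and only if $\mathcal B$ is a density basis. If it is not, then for every $q\ge3$ and $\epsilon\in(0,1)$ there is a field on $q$ letters which is a stationary coding of an i.i.d. field, satisfies (DC) with $\beta=1/2$, and has*

$$H\ge(1-\epsilon)\log q,\qquad\limsup_n\frac{V_n}{\log n^d}=1\quad\text{a.s.}$$

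**Corollary.** *For every such $r$, the family $\mathcal F(\mathcal B,r)$ is consistent when $\mathcal B$ consists of*

- *the boxes parallel to the axes, in any dimension; or*
- *the planar rectangles having a side with slope in $\{2^{-j}:j\ge1\}$.*

*It is not consistent when $\mathcal B$ consists of*

- *the planar rectangles having a side with slope in $\{1/j:j\ge1\}$; or*
- *all bounded open convex sets, in any dimension $d\ge2$.*

Since $r(t)/t^{1/d}$ may tend to zero arbitrarily slowly, convex shapes fail however slowly their elongation is allowed to grow. Since (b) passes to subfamilies, the family of all connected shapes also fails for $d\ge2$.

### C. Convergence to a Wrong Value

When thin enough shapes are admitted, the estimates can converge and still be wrong.

**Theorem 3.** *Let $d=2$, let $\mathcal B$ contain all parallelograms, and suppose that $r(t)\le t^{1/5}$ for large $t$. Then the field in Theorem 2 can be chosen so that, for the family $\mathcal F(\mathcal B,r)$,*

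$$\frac{V_n}{\log n^2}\to1\quad\text{a.s.},\qquad\frac1{n^2}\sum_{u\in C(n)}\frac{V_n\circ T_u}{\log n^2}\to1\quad\text{a.s. and in }L^1.$$

For this field, cubes give the entropy rate, which is nearly $\log q$, and convex shapes give one bit. By Lemma 3 below, (DC) with $\beta=1/2$ permits no lower estimate.

## III. Proof of Theorem 1

Let $g^+=-\log P(X_0\mid X_v,\,v\prec0)$, and define $g^-$ in the same way with the order reversed. Both have mean $H$ [3]. For a finite set $G$, put

$$J(G)=\min_\pm\sum_{v\in G}g^\pm\circ T_v.$$

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1.** *For any finite set $G$ and $n\ge1$:*

*(i) $P\{G\text{ recurs within }n,\ J(G)\ge t\}\le(3n)^d2^{-t}$.*

*(ii) Under (DC), $P\{G\text{ recurs within }n\}\le(3n)^d\beta^{|G|}$.*

*(iii) For each $a\in\mathcal A^G$, $P\{X_G=a,\ G\text{ does not recur within }n\}\le n^{-d}$.*

Call $\mathcal F$ *approximable* if, for each $\epsilon>0$ and all large $k$, there is a collection $\mathcal G_k$ of at most $2^{\epsilon k}$ sets such that every $F\in\mathcal F_k$ contains some $G\in\mathcal G_k$ with $|F\setminus G|\le\epsilon k$.

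**Lemma 2.** *A Følner family has $|\mathcal F_k|\le2^{o(k)}$, and so is approximable. A family satisfying (b) is also approximable.*

**Lemma 3.** *If $\mathcal F$ is approximable and (DC) holds, then*

$$E\Big\{\sup_{n\ge2}\frac{V_n}{\log n^d}\Big\}<\infty,\qquad\limsup_n\frac{V_n}{\log n^d}\le\frac1{\log(1/\beta)}\quad\text{a.s.}$$

All our counterexamples have the same form. Let $\{Y_v\}$ be a stationary ergodic binary field with $P\{Y_0=1\}=p$, and let $q\ge3$. Given $Y$, choose the $X_v$ independently: uniformly on $\{1,2\}$ at the *quiet* sites, where $Y_v=1$, and uniformly on $\{1,\dots,q\}$ at the remaining *noisy* sites. We call $X$ the *test field* of $Y$.

The test field is a stationary coding of $Y$ and an independent i.i.d. field, so it is ergodic. Conditioning on $Y$ shows that it satisfies (DC) with $\beta=1/2$, and that $H\ge(1-p)\log q$.

**Lemma 4.** *Let $X$ be a test field.*

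*(i) Let $0\le\gamma\le1$ and $N_k=|\mathcal F_k|\,2^kq^{\gamma k}\sum_{i\le\gamma k}\binom ki$. Suppose that $k^2N_k\le2^{ck}$ for large $k$. Then almost surely, for all large $k$, every $F\in\mathcal F_k$ with at most $\gamma k$ noisy sites recurs within $\lceil2^{ck/d}\rceil$.*

*(ii) Let $\mathcal F$ be Følner. Suppose that almost surely there are shapes $F^{(j)}\in\mathcal F$, with $|F^{(j)}|\to\infty$, in which the proportion of noisy sites tends to zero. Then $\limsup_nV_n/\log n^d=1$ a.s. If also $|F^{(j)}|\sim j$, then $V_n/\log n^d\to1$ a.s.*

*Proof of Theorem 1:* Assume (b), and fix $0<\epsilon<H/4$. Choose $M\ge1$ so that both functions $f^\pm=\min(g^\pm,M)$ have mean greater than $H-\epsilon$. Take the collections $\mathcal G_k$ given by Lemma 2 with $\epsilon/M$ in place of $\epsilon$.

By (b), almost surely, for all large $k$ and all $F\in\mathcal F_k$ we have $\sum_{v\in F}f^\pm\circ T_v\ge(H-\epsilon)k$. The corresponding subset $G\in\mathcal G_k$ then has $J(G)\ge(H-2\epsilon)k$, and it recurs whenever $F$ does. Let $n_k=\lfloor2^{(H-4\epsilon)k/d}\rfloor$. By Lemma 1(i),

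$$P\{\text{some }G\in\mathcal G_k\text{ with }J(G)\ge(H-2\epsilon)k\text{ recurs within }n_k\}\le3^d2^{-\epsilon k}.$$

By Borel–Cantelli, for all large $k$ no member of $\mathcal F_k$ recurs within $n_k$. Hence

$$\limsup_n\frac{V_n}{\log n^d}\le\frac1{H-4\epsilon}\quad\text{a.s.}\tag{4}$$

For the other direction, choose a finite set $D\subset\{v:v\prec0\}$ such that the bounded function $f=-\log P(X_0\mid X_D)$ has mean less than $H+\epsilon$. Define a distribution $\pi_k$ on $\mathcal A^{\Gamma_k}$ by drawing the letters in lexicographic order. At a site $v$ with $v+D\subset\Gamma_k$, use the conditional law of $X_v$ given $X_{v+D}$, defined arbitrarily on null contexts. At the other $o(k)$ sites, use the uniform law. Then

$$-\log\pi_k(X_{\Gamma_k})=\sum_{v\in\Gamma_k}f\circ T_v+o(k).$$

By (b), $X_{\Gamma_k}$ is eventually one of the at most $2^{(H+\epsilon)k}$ patterns $a$ with $\pi_k(a)\ge2^{-(H+\epsilon)k}$. By Lemma 1(iii), the probability that it is such a pattern and that $\Gamma_k$ does not recur within $\lceil2^{(H+2\epsilon)k/d}\rceil$ is at most $2^{-\epsilon k}$. Since $|\Gamma_k|\sim k$ and $V_n$ is nondecreasing, Borel–Cantelli gives

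$$\liminf_n\frac{V_n}{\log n^d}\ge\frac1{H+2\epsilon}\quad\text{a.s.}\tag{5}$$

Letting $\epsilon\to0$ in (4) and (5) proves (a).

Now suppose that (b) fails. Bounded functions are uniform limits of simple functions, so it fails for the indicator of a set $E$. Passing to the complement if necessary, we find $\alpha\in(0,1)$ with $\alpha>p=P(E)$ such that, with positive probability, $\operatorname{Av}_F1_E\ge\alpha$ for infinitely many $F\in\mathcal F$. Take the test field of $Y_v=1_E\circ T_v$. Lemma 4(i) applies with

$$\gamma=1-\alpha,\qquad c=\kappa+3+(1-\alpha)\log q.$$

It gives $\limsup_nV_n/\log n^d\ge1/c$ with positive probability. For large $q$ we have $c<(1-p)\log q\le H$, so (a) fails for a field satisfying (DC).

For Følner families, Theorem 4 in the Appendix shows that (b) and (c) are equivalent. It also shows that when they fail, $Y$ can be taken to be a coding of an i.i.d. field. The test field is then such a coding too.

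Finally, we use Maker's theorem for ergodic fields [11, Theorem 5]: if $\phi_n\to\phi$ a.s. and $E\sup_n|\phi_n|<\infty$, then $n^{-d}\sum_{u\in C(n)}\phi_n\circ T_u\to E\phi$ a.s. and in $L^1$. Together with (1) and Lemmas 2 and 3, it gives (2). ∎

*Proof of Lemma 1:* Fix a lag $w\prec0$. The variable $1\{X_v=X_{v+w}\}\,2^{g^+\circ T_v}$ is a function of $\{X_u:u\preceq v\}$. Its conditional mean given $\{X_u:u\prec v\}$ is at most 1, because $X_{v+w}$ is then known. Conditioning successively, the product of these variables over $v\in G$ has mean at most 1. So the probability of a match at lag $w$ with $J(G)\ge t$ is at most $2^{-t}$. For $w\succ0$ use $g^-$. There are at most $(3n)^d$ lags, which proves (i).

Under (DC), the same conditioning bounds the probability of a match at a lag $w\prec0$ by $\beta^{|G|}$. A match of $G$ at a lag $w\succ0$ is a match of $G+w$ at the lag $-w$. This proves (ii).

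For (iii), the translates of the event by the $n^d$ vectors in $C(n)$ are disjoint and equally likely. ∎

*Proof of Lemma 2:* Suppose that $\mathcal F$ is Følner, so that $|\partial F|\le b_k=o(k)$ on $\mathcal F_k$. Tile $\mathbf Z^d$ by cubes of side $s$. A tile that meets both $F$ and its complement contains a point of $\partial F$. Thus $F\in\mathcal F_k$ meets at most $N=k/s^d+b_k$ tiles, and these form a connected set containing the tile of the origin. There are at most $N2^{\kappa N}$ choices for this set, $2^N$ choices of the full tiles, and $2^{s^db_k}$ ways to fill the others. Hence $\limsup_kk^{-1}\log|\mathcal F_k|\le(\kappa+1)/s^d$, and $s$ is arbitrary.

Suppose instead that (b) holds, and let $\{\xi_v\}$ be independent fair signs. By (b) and bounded convergence,

$$E\max_{F\in\mathcal F_k}\Big|\sum_{v\in F}\xi_v\Big|=o(k).\tag{6}$$

We use Talagrand's Sudakov minoration for signs [19]. It states that if $t_1,\dots,t_N$ are vectors with $\|t_i\|_\infty\le1$ and $\|t_i-t_j\|_2^2\ge a$ for $i\ne j$, then

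$$E\max_i\sum_v\xi_vt_i(v)\ge c_0\min\{\sqrt{a\log N},\,a\},$$

with $c_0>0$ universal. Fix $\delta\in(0,1/2)$, and let $\mathcal N\subset\mathcal F_k$ be a maximal collection whose pairwise symmetric differences have size at least $\delta k$. The minoration and (6) give $|\mathcal N|\le2^{o(k)}$.

Let $\mathcal G_k$ consist of the sets obtained by deleting at most $\delta k$ sites from a member of $\mathcal N$. Then $|\mathcal G_k|\le2^{h(\delta)k+o(k)}$, where $h$ is the binary entropy function. Each $F\in\mathcal F_k$ has $|F\triangle F'|<\delta k$ for some $F'\in\mathcal N$, and we may take $G=F\cap F'$. Choosing $\delta$ small completes the proof. ∎

*Proof of Lemma 3:* Fix $0<\lambda<\log(1/\beta)$, and choose $\epsilon$ with $2^\epsilon\beta^{1-\epsilon}\le2^{-\lambda}$. By Lemma 1(ii), for all large $k$ and all $n$,

$$P\{V_n\ge k\}\le\sum_{i\ge k}(3n)^d2^{\epsilon i}\beta^{(1-\epsilon)i}\le Cn^d2^{-\lambda k}.$$

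For large $t$, the supremum in the lemma therefore exceeds $t$ with probability at most $C\sum_{n\ge2}n^{d(1-\lambda t)}$. This decays exponentially in $t$. Borel–Cantelli along $n=2^i$, with the monotonicity of $V_n$, bounds the limsup by $1/\lambda$. ∎

*Proof of Lemma 4:* There are at most $N_k$ pairs consisting of a shape in $\mathcal F_k$ and a pattern on it with at most $\gamma k$ letters outside $\{1,2\}$. By Lemma 1(iii), the probability that one of them occurs and does not recur within $\lceil2^{ck/d}\rceil$ is at most $k^{-2}$. This proves (i).

In (ii), Lemmas 2 and 3 show that the limsup is at most 1. By Lemma 2, part (i) applies with $c=1+\gamma+\gamma\log q+h(\gamma)$ for any $\gamma\in(0,1/2)$. So for all large $j$ we have $V_n\ge|F^{(j)}|$ as soon as $\log n^d\ge c|F^{(j)}|$. Since $c\to1$ as $\gamma\to0$, both assertions follow. ∎

## IV. Convex Shapes

If a convex set $K$ contains the ball $B(z,\rho)$, then

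$$K+B(0,s)\subset z+(1+s/\rho)(K-z).\tag{7}$$

It follows that

$$\operatorname{vol}K\le|[K]|\le(1+\sqrt d/\rho)^d\operatorname{vol}K.\tag{8}$$

The cubes $Q_v$ of the outside neighbors of $[K]$ lie in $(K+B(0,2\sqrt d))\setminus K$. So for $\rho\ge1$, (7) also gives $|\partial[K]|\le C\rho^{-1}\operatorname{vol}K$, and $\mathcal F(\mathcal B,r)$ is Følner. It is rich because it contains the digitizations of all large dilates of a fixed member of $\mathcal B$ containing the origin.

For a bounded measurable set $E$, let $S(E)=\{v:\operatorname{vol}(Q_v\cap E)\ge1/2\}$. Then

$$|S(E)|\le2\operatorname{vol}E,\qquad|[K]\setminus S(E)|\le2\big(\operatorname{vol}(K\setminus E)+|[K]|-\operatorname{vol}K\big).\tag{9}$$

The next lemma scatters prescribed sets through a stationary field.

**Lemma 5.** *Let $S_j,D_j\subset\mathbf Z^d$ be finite sets, with $D_j$ nonempty and $\sum_jj|S_j|/|D_j|\le\epsilon$. There is a binary stationary coding $Y$ of an i.i.d. field, with $P\{Y_0=1\}\le\epsilon$, such that almost surely, for all large $j$, $Y=1$ on $S_j-u$ for some $u\in D_j$.*

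*Proof:* Independently for each $j$ and each site, place a seed of type $j$ with probability $1-e^{-j/|D_j|}\le j/|D_j|$. Let $Y=1$ on the union of the sets $z+S_j$, over all $j$ and all seeds $z$ of type $j$. The union bound gives $P\{Y_0=1\}\le\epsilon$. The probability that $-D_j$ contains no seed of type $j$ is $e^{-j}$, which is summable. ∎

*Proof of Theorem 2:* Suppose that (3) holds. We check (c). Given a finite set $S$, let $E=\bigcup_{v\in S}Q_v$. If $u$ is counted in (c), there is a $K\in\mathcal B$ containing a unit ball, with $u\in[K]$ and $|S\cap[K]|>\alpha|[K]|$. By (7), a dilate $K'\in\mathcal B$ of $K$ by the factor $1+\sqrt d$ contains $Q_v$ for every $v\in[K]$. Thus $Q_u\subset K'$ and

$$\operatorname{vol}(K'\cap E)>\alpha(1+\sqrt d)^{-d}\operatorname{vol}K'.$$

Since $\operatorname{vol}E=|S|$, (3) gives (c). Theorem 1 now gives consistency.

Suppose that $\mathcal B$ is not a density basis. By [6], (3) fails for every $\alpha\in(0,1)$. A union of open sets is a countable subunion. So for each $j\ge2$ there are a bounded set $E_j$ and a finite collection $\mathcal K_j\subset\mathcal B$ with

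$$\operatorname{vol}(K\setminus E_j)<\frac{\operatorname{vol}K}j\quad(K\in\mathcal K_j),\qquad\operatorname{vol}\Big(\bigcup_{K\in\mathcal K_j}K\Big)>\frac{j2^{j+1}}\epsilon\operatorname{vol}E_j.$$

These inequalities are unchanged by a common dilation. Since $r(t)=o(t^{1/d})$, we may assume that each $K\in\mathcal K_j$ contains a ball of radius $\max\{j,r(\operatorname{vol}K)\}$.

By (9), Lemma 5 applies to $S_j=S(E_j)$ and $D_j=\bigcup_{K\in\mathcal K_j}[K]$. Let $X$ be the test field of the resulting $Y$. Almost surely, for all large $j$ there are $K\in\mathcal K_j$ and $u\in[K]$ such that $S_j-u$ is quiet. The shape $F^{(j)}=[K-u]$ belongs to $\mathcal F(\mathcal B,r)$, and its size tends to infinity. By (8) and (9), its proportion of noisy sites is $O(1/j)$. Lemma 4(ii) gives the stated limsup, which differs from $1/H$ when $\epsilon$ is small. ∎

## V. Kakeya Sets

Theorem 3 requires an almost quiet shape of every large size. For this we need a quantitative form of the failure of (3).

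**Lemma 6.** *Let $m\ge2$ and $0<\delta\le1/2$. There are $2^m$ open parallelograms with vertical sides, lying over the interval $0<t<1+2\delta$, with vertical width $\delta2^{-m}$ and slopes $i2^{-m}$, $0\le i<2^m$, that have the following property. Their union $U$ has area at least $\delta^2$, while $E=U\cap\{t<1\}$ has area at most $3/m$.*

*Proof:* For $\theta\in\{0,1\}^m$, center a parallelogram on the line

$$\ell_\theta(t)=\sum_{i=1}^m\theta_i2^{-i}(t-i/m).$$

Suppose that $(p-1)/m\le t\le p/m$, where $1\le p\le m$. Once $\theta_1,\dots,\theta_{p-1}$ are fixed, $\ell_\theta(t)$ is confined to an interval of length

$$\sum_{i\ge p}2^{-i}\,\frac{i-p+1}m=\frac{2^{2-p}}m.$$

The vertical section of $E$ at $t$ therefore has length at most $2/m+\delta2^{p-1-m}$. Integrating gives $\operatorname{vol}E\le(2+\delta)/m$.

Now let $t\ge1+\delta$, and suppose that $\theta$ and $\theta'$ first differ at $p$. Then

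$$|\ell_\theta(t)-\ell_{\theta'}(t)|\ge(t-p/m)\Big(2^{-p}-\sum_{p<i\le m}2^{-i}\Big)\ge\delta2^{-m}.$$

So the parallelograms are disjoint over $1+\delta<t<1+2\delta$, and there they cover an area $\delta^2$. ∎

*Proof of Theorem 3:* For $j\ge j_0$, apply Lemma 6 with $m=j^6$ and $\delta=1/j$, and dilate by $L_j=2^{(4/3)^j}$. Call the resulting sets $E_j\subset U_j$. Put $S_j=S(E_j)$ and $D_j=\{u:Q_u\cap U_j\ne\emptyset\}$. Then $|S_j|/|D_j|\le6j^{-4}$, so Lemma 5 applies when $j_0$ is large. Let $X$ be the test field of the resulting $Y$.

Since $L_{j+1}=L_j^{4/3}$, every large integer $k$ satisfies

$$L_j^{4/3}\le k<L_j^{16/9}$$

for exactly one $j$. Almost surely, if $k$ is large, there is a $u\in D_j$ for which $S_j-u$ is quiet. Choose a point $x\in Q_u\cap U_j$, and let $\Pi$ be a parallelogram of level $j$ containing it. The vertical width of $\Pi$ is $j^{-1}2^{-j^6}L_j$, which exceeds $L_j^{7/9}$ for large $j$. The number

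$$b=\frac k{(1+2/j)L_j}$$

satisfies $k^{1/4}/2\le b\le L_j^{7/9}$. Hence $\Pi$ contains a parallelogram $K\ni x$ with the same length and slope, and with vertical width $b$.

This $K$ has area $k$, and $\operatorname{vol}(K\setminus E_j)\le2k/j$. Its slope is in $[0,1]$, so it contains a disc of radius $b/3$, which is at least $r(k)$ for large $k$. Thus $F^{(k)}=[K-u]$ belongs to $\mathcal F(\mathcal B,r)$. By (8) and (9), $|F^{(k)}|\sim k$ and its proportion of noisy sites tends to zero.

Lemma 4(ii) now gives $V_n/\log n^2\to1$ a.s. The averages converge by Lemmas 2 and 3 and Maker's theorem. ∎

*Proof of the Corollary:* For boxes, (3) follows from the iterated Hardy–Littlewood inequality. For slopes $2^{-j}$, Nagel, Stein and Wainger [13] proved that the maximal average along segments in these directions is bounded on $L^2$. Composing this operator with its rotation through a right angle dominates the averages over our rectangles, and (3) follows.

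For slopes $1/j$, take Lemma 6 with $\delta=1/2$ and put $N=2^m$. The map $(t,y)\mapsto(t,(Ny+t)/N!)$ preserves ratios of areas. It sends the slope $i/N$ to $(i+1)/N!$, which is the reciprocal of an integer. Each image parallelogram has vertical width less than its length, so it lies in a rectangle with the same slope and at most twice its area. The image of $E$ fills at least a quarter of each such rectangle. So (3) with $\alpha=1/5$ would require $C_\alpha\ge m/12$ for every $m$.

Taking products with $(0,1)^{d-2}$ shows that (3) also fails for convex sets in every dimension $d\ge2$. Theorem 2 now gives all four assertions. ∎

## Appendix

For completeness we prove the form of the transference principle that was used in Section III; compare [2], [17].

**Theorem 4.** *A Følner family that satisfies (c) satisfies (b). If a family fails (c) for some $\alpha$, there is a binary stationary coding $Y$ of an i.i.d. field, with $P\{Y_0=1\}<\alpha$, such that almost surely $\operatorname{Av}_FY_0>\alpha$ for infinitely many $F\in\mathcal F$.*

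*Proof:* Assume (c), and let $E$ be an event. Consider finitely many shapes of $\mathcal F$, all contained in $[-R,R]^d$. Apply (c) to the random set $\{v\in[-R,N+R)^d:T_v\omega\in E\}$, take expectations, divide by $N^d$, and let $N\to\infty$. Increasing the finite subfamily to $\mathcal F$ gives

$$P\Big\{\sup_{F\in\mathcal F}\operatorname{Av}_F1_E>\alpha\Big\}\le C_\alpha P(E).\tag{10}$$

Let $|f|\le1$ and $Ef=0$. Put $f_s=\operatorname{Av}_{C(s)}f$ and $E_s=\{|f_s|>\alpha\}$. For fixed $s$, the Følner property gives $\operatorname{Av}_Ff-\operatorname{Av}_Ff_s\to0$. Therefore

$$\limsup_{|F|\to\infty}|\operatorname{Av}_Ff|\le\alpha+\sup_F\operatorname{Av}_F1_{E_s}.$$

By (10), the left side exceeds $2\alpha$ with probability at most $C_\alpha P(E_s)$. This tends to zero as $s\to\infty$, by the mean ergodic theorem. Since $\alpha$ is arbitrary, (b) holds.

Now suppose that (c) fails for $\alpha$. The finitely many shapes with fewer than $j$ sites contribute at most a constant times $|S|$ to its left side. So for each $j$ there is a finite set $S_j$ for which

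$$D_j=\{u:|S_j\cap(u+F)|>\alpha|F|\text{ for some }F\in\mathcal F\text{ with }|F|\ge j\}$$

has more than $j2^{j+1}|S_j|/\alpha$ elements. The set $D_j$ is finite, since only shapes with $|F|<|S_j|/\alpha$ can contribute. Lemma 5 with $\epsilon=\alpha/2$ gives the required field. ∎
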